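# Independence Is Superfluous for Online Learning with Arbitrary Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that regret guarantees proved for i.i.d. inputs transfer to arbitrarily dependent inputs at the cost of a constant factor. Given any learning rule for $n$ rounds, we construct a second rule that uses $n$ unlabeled draws from the average marginal distribution of the inputs. Under every input process, with arbitrary responses, its expected regret against each fixed measurable predictor is at most a constant times what the first rule guarantees under i.i.d. inputs. In particular, for every function class and every marginal, the minimax regrets under stationary and i.i.d. inputs agree up to a constant. This holds for the absolute loss, for classification with finitely many classes, and for the squared loss when the response range extends beyond the predictor range on both sides. It fails with infinitely many classes, and for the squared loss when the two ranges coincide.

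**Keywords:** statistical learning theory, online learning, minimax regret, stationary processes, dependent data, unlabeled data, chaining

## 1. Introduction

In online learning, a learner is shown an input $X_t$, issues a prediction $\hat Y_t$, and is then told the response $Y_t$. After $n$ rounds it is compared with a fixed predictor $f$ through the *regret*
$$\sum_{t=1}^n\big(\ell(\hat Y_t,Y_t)-\ell(f(X_t),Y_t)\big).$$
How small the regret can be made depends on what is assumed about the inputs.

If nothing is assumed, even threshold functions on an interval cannot be learned (Littlestone, 1988). If the inputs are i.i.d., every VC class can be learned, even with adversarial responses (Lazaric and Munos, 2009; Rakhlin, Sridharan, and Tewari, 2011).

The literature on universal consistency has shown that little of the i.i.d. assumption is needed for $o(n)$ regret against every measurable $f$. Joint stationarity and ergodicity suffice (Morvai, Yakowitz, and Györfi, 1996; Györfi, Lugosi, and Morvai, 1999). Building on Hanneke (2021), Hanneke (2022) proved that stationarity of the inputs alone suffices, with no ergodicity and no restriction on the responses. Blanchard and Jaillet (2023) then identified exactly which input processes admit such consistency.

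These results leave open what dependence costs. In this paper we ask whether the *size* of the regret achievable under i.i.d. inputs is also achievable under all stationary inputs.

Independence has one clear benefit: it lets the learner sample the marginal distribution of the inputs. We prove that, up to a constant factor, this is its only benefit. Once $n$ unlabeled samples from the marginal are supplied, every i.i.d. guarantee extends to every process. The comparison holds at each horizon, and separately for each marginal and each predictor. It involves no mixing coefficients, entropy conditions or logarithmic factors.

One consequence is that a stationary process whose marginal is known, or whose unlabeled past is available, is no harder than an i.i.d. process, up to this constant. Unlike consistency, this statement is sensitive to the loss. We determine when it holds for the 0–1, absolute and squared losses.

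The learning rule keeps the plan of Hanneke (2022), which is to approximate $f$ by a pool of functions and then aggregate the pool. Here there is one pool for each accuracy level. The pools are extracted from the given i.i.d. rule using an estimation argument of Liu and Zadik (2026).

## 2. Formal Setup and Main Results

Let $\mathcal X$ be a measurable space, and write $[n]=\{1,\dots,n\}$. We consider three problems. In each, a *comparator* is any measurable function of the stated form.

- **Absolute loss:** $\mathcal Y=[-1,1]$, $\ell(p,y)=|p-y|$, and $f:\mathcal X\to[-1,1]$.
- **Classification:** $\mathcal Y=[K]$, $\ell$ is the 0–1 loss, and $f:\mathcal X\to[K]$.
- **Squared loss:** $\mathcal Y=[-B,B]$ with $B>1$, $\ell(p,y)=(p-y)^2$, and $f:\mathcal X\to[-1,1]$.

In classification we identify a randomized prediction with its probability vector $p$, whose loss is $1-p(y)$. All three losses are then convex in the prediction, so rules may be taken to be deterministic measurable maps.

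Fix a horizon $n$. A *reference rule* $A$ predicts $A_t(x_{1:n},y_{1:(t-1)})$ at time $t$. It may therefore see all the inputs in advance, and online rules are a special case. For $x\in\mathcal X^n$ write $f(x)=(f(x_1),\dots,f(x_n))$, and define
$$\mathrm{Reg}_A(x,y,v)=\sum_{t=1}^n\big(\ell(A_t,y_t)-\ell(v_t,y_t)\big),\qquad R_A(\mu,f)=\sup\ \mathbb E\,\mathrm{Reg}_A(X,Y,f(X)).$$
The supremum is over all joint laws of $(X,Y)$ on $\mathcal X^n\times\mathcal Y^n$ with $X\sim\mu^n$. Thus $R_A(\mu,f)\ge0$ is the guarantee of $A$ under i.i.d. inputs, when the responses are arbitrarily dependent in the sense of Hanneke (2022).

An *online rule with a sample* predicts $\hat y_t=\hat A_t(s,x_{1:t},y_{1:(t-1)})$, where $s\in\mathcal X^n$ is a list of unlabeled points. The *average marginal* of an input process is $\frac1n\sum_{t\le n}\mathrm{Law}(X_t)$. Our main result is as follows.

**Theorem 1.** *For each of the three problems there is a constant $C$ with the following property. For every $\mathcal X$, $n$, $\delta>0$ and reference rule $A$, there is an online rule with a sample such that each comparator $f$ has a measurable function $c_f:\mathcal X^n\times\mathcal X\to[0,\infty)$ satisfying*
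$$\sum_{t=1}^T\big(\ell(\hat y_t,y_t)-\ell(f(x_t),y_t)\big)\le\sum_{t=1}^n c_f(s,x_t)\quad\text{for all }s,x,y\text{ and }T\le n,\tag{1}$$
$$n\int c_f\,d\mu^{n+1}\le C\,R_A(\mu,f)+\delta\quad\text{for all probability measures }\mu.\tag{2}$$
*Consequently, if $\{(X_t,Y_t)\}$ is any process whose inputs have average marginal $\mu$, and the sample is an independent draw from $\mu^n$, then for every comparator $f$,*
$$\mathbb E\sum_{t=1}^n\big(\ell(\hat Y_t,Y_t)-\ell(f(X_t),Y_t)\big)\le C\,R_A(\mu,f)+\delta.$$

The rule depends on neither $\mu$ nor $f$. With $C_0=40300$, the proof gives $C=C_0$ for the absolute loss, $C=2C_0K^2$ for classification, and $C=8(C_0+1)B^2/(B-1)^2$ for the squared loss.

For a class $\mathcal F$ of comparators, let $V_n^{\rm iid}(\mathcal F,\mu)$ be the infimum, over online rules, of the supremum of the expected regret over $f\in\mathcal F$ and over processes with i.i.d. inputs of law $\mu$. Define $V_n^{\rm stat}(\mathcal F,\mu)$ in the same way, allowing all stationary inputs with marginal $\mu$. In both cases the responses are unrestricted, and the rule may depend on $\mathcal F$ and $\mu$.

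**Corollary 2.** *For every $\mathcal F$, $\mu$ and $n$,*
$$V_n^{\rm iid}(\mathcal F,\mu)\le V_n^{\rm stat}(\mathcal F,\mu)\le C\,V_n^{\rm iid}(\mathcal F,\mu).$$

The marginal can also be read from the unlabeled past. For a stationary process $\{X_t\}_{t\in\mathbb Z}$ on a standard Borel space, let $M$ be the conditional law of $X_0$ given the invariant $\sigma$-algebra. For an ergodic process, $M$ is the marginal.

**Corollary 3.** *For every $A$ and $\delta>0$, there is an online rule that uses $\{X_t\}_{t\le0}$ in place of a sample and has the following guarantee. If $r$ is measurable and $R_A(\mu,f)\le r(\mu)$ for all $\mu$, then under every stationary input process, with arbitrary responses, the expected regret against $f$ is at most $C\,\mathbb E\,r(M)+\delta$.*

The classical i.i.d. complexity bound transfers as well.

**Corollary 4.** *Let $\mathcal F$ be a countable class of functions into $[-1,1]$, and let $\delta>0$. For the absolute loss, there is an online rule with a sample whose expected regret against each $f\in\mathcal F$, under every process, is at most*
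$$C_0\,\mathbb E\sup_{f'\in\mathcal F}\sum_{i=1}^n\varepsilon_if'(S_i)+\delta.$$
*Here the sample $S$ is i.i.d. from the average marginal, and the $\varepsilon_i$ are independent uniform signs. For binary classification with VC dimension $d\ge1$, this gives regret $O(\sqrt{dn})$.*

The horizon need not be known. Suppose the reference rule for each horizon $n$ guarantees $r_n$ against $f$. Since (1) holds for all $T\le n$, restarting at powers of two gives expected regret at most $1+C\sum_{j\le\log_2T}r_{2^j}$ at every time $T$ under stationary inputs. So polynomial rates are preserved.

Our second theorem shows that the four restrictions in Theorem 1 are needed: a sample of linear size, a fixed comparator, $K<\infty$, and $B>1$.

**Theorem 5.**

*(a) Let $d=2(m+1)$ divide $n$. In binary classification, there are a finite class $\mathcal F$ and a reference rule with $R_A(\mu,f)\le\sqrt{dn}$ for all $\mu$ and $f\in\mathcal F$, such that every online rule given only $m$ samples from the marginal has expected regret at least $n/4$ for some $f\in\mathcal F$ and some stationary ergodic process.*

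*(b) For this class with $d=2$, there is a single stationary process under which every online rule has expected regret at least $n/4$ against the best member of $\mathcal F$ in hindsight.*

*(c) In classification with $\mathcal Y=\mathbb N$, for every $n\ge2$ there are $\mathcal F$ and $\mu$ with $V_n^{\rm iid}\le\sqrt{n\ln n}+3$ and $V_n^{\rm stat}\ge n/2$.*

*(d) For the squared loss with $B=1$, for every $n\ge16$ there are $\mathcal F$ and $\mu$ with $V_n^{\rm iid}=O(n^{-1/4})$ and $V_n^{\rm stat}=\Omega(1)$.*

**Relation to prior results.** Finite-sample results for dependent inputs usually restrict the dependence. Some assume mixing (Yu, 1994; Ziemann and Tu, 2022). Others require the conditional law of each input given the past to be smooth relative to a base measure (Haghtalab, Roughgarden, and Shetty, 2024; Blanchard, 2025; Blanchard, Shetty, and Rakhlin, 2026). Under smoothness one can compete with the best predictor in hindsight, which Theorem 5(b) rules out here. Voitovych, Shetty, Golowich, and Rakhlin (2026) give the learner a simulator for the input process. They show that unconditional simulations do not suffice when labels depend on the history, through an obstruction of the same kind as Theorem 5(b). For i.i.d. inputs with unknown marginal, Wu, Sima, and Szpankowski (2024) bound the regret in terms of Rademacher complexity.

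When only the marginal is constrained, the known argument is to run Hedge on an $\epsilon$-cover of $\mathcal F$ (see the discussion in Blanchard, Shetty, and Rakhlin, 2026). It is the finite-sample form of the argument of Hanneke (2022), and gives regret of order $\epsilon n+\sqrt{n\ln N(\epsilon)}$ for a cover of size $N(\epsilon)$. This loses a factor $\sqrt{\ln n}$ for VC classes and can lose polynomial factors for larger classes. Chaining forecasters (Cesa-Bianchi and Lugosi, 1999; Gaillard and Gerchinovitz, 2015) lead to entropy integrals, which are also not sharp for every class. To our knowledge, no constant-factor comparison between i.i.d. and stationary inputs was previously known for general classes, even with a known marginal.

Our main technical debt is to the proof by Liu and Zadik (2026) of the Bernoulli theorem of Bednorz and Latała (2014). The use of Cauchy noise and of a leave-one-out estimator is theirs. Lemma 6 below is a penalized variant of their Lemmas 3.3 and 3.6, and Lemma 7 is a prior-free counterpart of their Proposition 4.1. We prove both in full.

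## 3. Proofs of the Theorems

The proof of Theorem 1 has three steps. First, a rule with small regret yields accurate estimates of the values of $f$ on the sample from noisy copies of those values, at every noise level. Second, these estimates give a short code for the noisy copies, and the code serves as a prior on experts. Third, an estimate that ignores its own coordinate can be evaluated at a new input, so each expert defines a function on $\mathcal X$. The error of these functions is charged one input at a time, which is why only the marginal matters.

We use two standard facts. For bounded measurable $F$ and probability measures $P,Q$,
$$\ln\mathbb E_Qe^F\ge\mathbb E_PF-\mathrm{KL}(P\|Q).\tag{3}$$
The Cauchy densities $\lambda_\tau(w)=\tau/(\pi(\tau^2+w^2))$ satisfy $\lambda_\tau*\lambda_\tau=\lambda_{2\tau}$, and (Chyzak and Nielsen, 2019)
$$\int\lambda_\tau(w-v)\ln\frac{\lambda_\tau(w-v)}{\lambda_\tau(w-u)}\,dw=\ln\Big(1+\frac{(u-v)^2}{4\tau^2}\Big).\tag{4}$$

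Write $\phi(u)=\min\{1,u^2\}$ and $H(u)=\sqrt{1+u^2}$, and let $\mathrm{clip}_b$ denote projection onto $[-b,b]$. A *certificate* is a function $a:\{-1,1\}^n\to\mathbb R$ with $\sum_\varepsilon a(\varepsilon)\le0$. It defines the convex function
$$\psi_a(v)=\max_{\varepsilon\in\{-1,1\}^n}\big(\langle\varepsilon,v\rangle-a(\varepsilon)\big).$$
We will later choose $a$ so that $\psi_a$ is controlled by the regret of $A$.

For $\tau>0$, $w\in\mathbb R^n$ and $i\in[n]$, let $\theta_i(a,\tau,w)$ be the smallest value of $u_i$ among the minimizers $u\in[-1,1]^n$ of
$$\psi_a(u)+\tau\sum_{j\ne i}H\Big(\frac{w_j-u_j}{\tau}\Big).\tag{5}$$
This estimator does not depend on $w_i$. It is lower semicontinuous in $(a,w)$, and hence measurable. For $v\in[-1,1]^n$ and a vector $\xi$ of independent standard Cauchy variables, define
$$D_{a,v}(\tau)=\sum_{i=1}^n\mathbb E\,\phi\Big(\frac{\theta_i(a,\tau,v+\tau\xi)-v_i}{\tau}\Big).$$

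**Lemma 6.** *For every certificate $a$ and every $v\in[-1,1]^n$,*
$$\sum_{k\in\mathbb Z}2^kD_{a,v}(2^k)\le1300\,\psi_a(v).$$

**Proof.** For $u\in[-1,1]^n$, let
$$G_\tau(u)=\psi_a(v)-\psi_a(u)+\tau\sum_{j=1}^n\Big(H(\xi_j)-H\Big(\xi_j+\frac{v_j-u_j}{\tau}\Big)\Big).$$
This function is strictly concave. Let $\hat u$ be its maximizer, and put $\Gamma(\tau)=G_\tau(\hat u)\ge G_\tau(v)=0$.

Given $\xi$, draw independent signs $\varepsilon_j$ with means $H'(\xi_j)\in(-1,1)$. By symmetry, $\varepsilon$ is unconditionally uniform. Averaging the definition of $\psi_a$ gives $\psi_a(u)\ge\langle H'(\xi),u\rangle-\mathbb E[a(\varepsilon)\mid\xi]$ for every $u$. Together with the convexity of $H$, this yields
$$G_\tau(u)\le\psi_a(v)-\psi_a(u)+\langle H'(\xi),u-v\rangle\le\psi_a(v)-\langle H'(\xi),v\rangle+\mathbb E[a(\varepsilon)\mid\xi].$$
Therefore
$$0\le\mathbb E\,\Gamma(\tau)\le\psi_a(v)\quad\text{for every }\tau>0.\tag{6}$$

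Let $d_j=(v_j-\hat u_j)/\tau$ and $J(z,d)=H(z)-2H(z+d/2)+H(z+d)$. Then
$$\Gamma(2\tau)-\Gamma(\tau)\ge G_{2\tau}(\hat u)-G_\tau(\hat u)=\tau\sum_{j=1}^nJ(\xi_j,d_j).\tag{7}$$
By convexity, $J(z,d)$ is nonnegative and increases as $d$ moves away from $0$ in either direction. Since $H''\ge10^{-3/2}$ on $[-3,3]$, we have $J(z,d)\ge\phi(d)/130$ whenever $|z|\le2$.

Fix $i$, and write $w=v+\tau\xi$ and $\theta_i=\theta_i(a,\tau,w)$. Minimizing (5) over the coordinates other than $i$ leaves a convex function of $u_i$, which is minimized at $\theta_i$. The point $\hat u_i$ minimizes the sum of this function and $\tau H((w_i-u_i)/\tau)$. Hence $\hat u_i$ lies between $\theta_i$ and $w_i$.

Now condition on $\{\xi_j\}_{j\ne i}$, which determines $\theta_i$. If $\theta_i\ge v_i$ and $\xi_i\in[1,2]$, then $\hat u_i-v_i\ge\min\{\theta_i-v_i,\tau\}$, so $\phi(d_i)\ge\phi((\theta_i-v_i)/\tau)$. If $\theta_i<v_i$, the same conclusion holds for $\xi_i\in[-2,-1]$. Each interval has probability $(\arctan2-\arctan1)/\pi>1/10$. Thus (7) gives
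$$\mathbb E\,\Gamma(2\tau)-\mathbb E\,\Gamma(\tau)\ge\tau D_{a,v}(\tau)/1300.$$
Summing over $\tau=2^k$ and using (6) completes the proof. ∎

Next we construct the code. Fix $L\in\mathbb N$ and a power of two $\tau_0\ge2$, and put $\tau_k=2^{-k}\tau_0$ for $-1\le k\le L$. Let $P_v$ be the law of $(W^0,\dots,W^L)$, where
$$W^L=v+\tau_L\zeta^{L+1},\qquad W^{k-1}=W^k+\tau_k\zeta^k\quad(1\le k\le L),$$
and the $\zeta^k$ are independent copies of $\xi$. Then $W^k$ has the law of $v+\tau_k\xi$.

**Lemma 7.** *There is a probability measure $Q_a$ on $(\mathbb R^n)^{L+1}$, depending measurably on the certificate $a$, with the following property. For $v\in[-1,1]^n$, let $\kappa_k$ be the KL divergence of the law of $(W^0,\dots,W^k)$ under $P_v$ from its law under $Q_a$. Then*
$$\sum_{k=0}^L\tau_k\kappa_k\le2600\,\psi_a(v)+\frac n{2\tau_0}.$$

**Proof.** For $u\in\mathbb R$, define the transition density
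$$q_k(w'\mid w;u)=\frac{\lambda_{\tau_k}(w'-u)\,\lambda_{\tau_k}(w-w')}{\lambda_{\tau_{k-1}}(w-u)}.$$
Under $P_v$, given $W^0,\dots,W^{k-1}$, the coordinates $W_i^k$ are independent with densities $q_k(\cdot\mid W_i^{k-1};v_i)$. Define $Q_a$ by drawing the coordinates of $W^0$ independently from $\lambda_{\tau_0}$, and then using the same transitions with $v_i$ replaced by $\theta_i(a,\tau_{k-1},W^{k-1})$.

By (4), $\kappa_0\le n/(4\tau_0^2)$. For $k\ge1$, let $r_i=(\theta_i(a,\tau_{k-1},W^{k-1})-v_i)/\tau_{k-1}$. Under $P_v$, the variable $r_i$ is independent of $(W_i^{k-1},W_i^k)$, because $\theta_i$ ignores coordinate $i$. The chain rule and two applications of (4) give
$$\kappa_k-\kappa_{k-1}=\sum_{i=1}^n\mathbb E\ln\frac{1+r_i^2}{1+r_i^2/4}\le\sum_{i=1}^n\mathbb E\min\{r_i^2,\ln4\}\le2D_{a,v}(\tau_{k-1}).$$
Since $\sum_{k>j}\tau_k\le\tau_j$, we obtain $\sum_k\tau_k\kappa_k\le2\tau_0\kappa_0+2\sum_j\tau_jD_{a,v}(\tau_j)$. Lemma 6 finishes the proof. ∎

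These lemmas yield a forecaster for linear losses. It is given a sample $s\in\mathcal Z^n$, where $\mathcal Z$ is a measurable space. In round $t$ it receives $z_t\in\mathcal Z$, outputs $p_t\in\mathbb R$, and then receives $g_t\in[-1,1]$.

**Proposition 8.** *Let $a_s$ be a certificate depending measurably on $s\in\mathcal Z^n$, and let $\delta>0$. There is a forecaster such that each measurable $f:\mathcal Z\to[-1,1]$ has a measurable function $c_f\ge0$ with*
$$\sum_{t=1}^Tg_t\,(f(z_t)-p_t)\le\sum_{t=1}^nc_f(s,z_t)$$
*for all $s$, all sequences $(z_t,g_t)$ and all $T\le n$. Moreover, for every probability measure $\nu$ on $\mathcal Z$,*
$$n\int c_f\,d\nu^{n+1}\le C_0\int\psi_{a_s}(f(s))\,\nu^n(ds)+\delta.$$

**Proof.** Choose $\tau_0$ and then $L$ so that $15n/\tau_0+n\tau_L\le\delta$.

*The forecaster.* An expert is a tuple $\omega=(i,w^0,\dots,w^L)$ with $i\in[n]$ and $w^k\in\mathbb R^n$. The prior on experts is $\bar Q=\mathrm{Unif}[n]\otimes Q_{a_s}$. Let $s[i\leftarrow z]$ be $s$ with its $i$th entry replaced by $z$. Set $h_{-1}=0$, and for $0\le k\le L$ define
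$$h_k(z,\omega)=\theta_i\big(a_{s[i\leftarrow z]},\tau_k,w^k\big),\qquad\Delta_k=\mathrm{clip}_{\tau_k}(h_k-h_{k-1}).$$
At each level we use the Prod update of Cesa-Bianchi, Mansour, and Stoltz (2007):
$$\Pi_{t,k}(\omega)=\prod_{t'<t}\Big(1+\frac{g_{t'}\Delta_k(z_{t'},\omega)}{2\tau_k}\Big),\qquad p_{t,k}=\frac{\mathbb E_{\bar Q}[\Pi_{t,k}(\omega)\Delta_k(z_t,\omega)]}{\mathbb E_{\bar Q}\Pi_{t,k}(\omega)}.$$
The output is $p_t=\sum_{k=0}^Lp_{t,k}$.

*Regret at one level.* Fix $f$, and let $\bar P=\mathrm{Unif}[n]\otimes P_{f(s)}$. Let $\kappa_k$ be as in Lemma 7, with $a=a_s$ and $v=f(s)$. Telescoping gives
$$\ln\mathbb E_{\bar Q}\Pi_{T+1,k}=\sum_{t\le T}\ln\Big(1+\frac{g_tp_{t,k}}{2\tau_k}\Big)\le\sum_{t\le T}\frac{g_tp_{t,k}}{2\tau_k}.$$
The weight $\Pi_{T+1,k}$ depends only on $(i,w^0,\dots,w^k)$. Apply (3) to these coordinates, and use $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. This gives
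$$\sum_{t\le T}g_t\big(\mathbb E_{\bar P}\Delta_k(z_t,\omega)-p_{t,k}\big)\le2\tau_k\kappa_k+\sum_{t\le T}\frac{\mathbb E_{\bar P}\Delta_k(z_t,\omega)^2}{2\tau_k}.\tag{8}$$

*Approximation at one point.* Fix $z$ and $\omega$, and define
$$e_k=|f(z)-h_k(z,\omega)|,\qquad b=b(z,\omega)=\sum_{k=-1}^L\tau_k\,\phi(e_k/\tau_k).$$
We claim that
$$\sum_{k=0}^L\frac{\Delta_k^2}{\tau_k}\le6b\qquad\text{and}\qquad\Big|f(z)-\sum_{k=0}^L\Delta_k\Big|\le24b+\tau_L.\tag{9}$$
The first inequality follows by summing
$$\frac{\Delta_k^2}{\tau_k}\le\tau_k\,\phi\Big(\frac{e_k+e_{k-1}}{\tau_k}\Big)\le2\tau_k\,\phi\Big(\frac{e_k}{\tau_k}\Big)+4\tau_{k-1}\,\phi\Big(\frac{e_{k-1}}{\tau_{k-1}}\Big).$$

For the second, call level $k$ *accurate* if $e_k\le\tau_k/3$. Level $-1$ is accurate, since $\tau_{-1}\ge4$. If levels $k-1$ and $k$ are both accurate, then $|h_k-h_{k-1}|\le\tau_k$, so no clipping occurs in $\Delta_k$. If every level is accurate, the sum telescopes and the error is $e_L\le\tau_L$. Otherwise, let $j$ be the first inaccurate level. The error is then at most $e_{j-1}+\sum_{k\ge j}\tau_k\le8\tau_j/3$, while $b\ge\tau_j/9$. This proves (9).

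Summing (8) over $k$ and applying (9) proves the first assertion of the proposition, with
$$c_f(s,z)=\frac2n\sum_{k=0}^L\tau_k\kappa_k+27\,\mathbb E_{\bar P}\,b(z,\omega)+\tau_L.$$

*The mean of $c_f$.* Let $(S,Z)\sim\nu^{n+1}$, and put $\Psi=\mathbb E\,\psi_{a_S}(f(S))$. Fix $i$ and $k\ge0$. The list $S'=S[i\leftarrow Z]$ has law $\nu^n$, and $f(Z)=f(S'_i)$. Under $\bar P$, the coordinates $j\ne i$ of $w^k$ are distributed as $f(S'_j)+\tau_k\xi_j$, and $\theta_i$ ignores the remaining coordinate. Averaging over $i$ therefore gives
$$n\,\mathbb E\,\mathbb E_{\bar P}\,\phi(e_k/\tau_k)=\mathbb E\,D_{a_S,f(S)}(\tau_k).$$
The term $k=-1$ of $b$ is at most $1/(2\tau_0)$. By Lemma 6, $n\,\mathbb E\,\mathbb E_{\bar P}\,b\le1300\Psi+n/(2\tau_0)$. Combining this with Lemma 7,
$$n\,\mathbb E\,c_f(S,Z)\le(5200+27\cdot1300)\Psi+15n/\tau_0+n\tau_L\le C_0\Psi+\delta.\qquad∎$$

It remains to extract certificates from the reference rule.

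**Proof of Theorem 1.** The final assertion follows from (1) and (2) by linearity of expectation, so we prove these two. We apply Proposition 8 with its $\delta$ small enough for the case at hand. Note that a maximum of $\mathrm{Reg}_A(x,y,f(x))$ over finitely many response sequences $y$, each measurable in $x$, has $\mu^n$-integral at most $R_A(\mu,f)$. Indeed, the first maximizer is an admissible choice of responses.

*Absolute loss.* Let $a_x(\varepsilon)=\sum_t\varepsilon_tA_t(x,\varepsilon_{1:(t-1)})$, which has mean zero over $\varepsilon$. Since $|p-\varepsilon_t|=1-p\varepsilon_t$ for $|p|\le1$, we have $\psi_{a_x}(v)=\max_\varepsilon\mathrm{Reg}_A(x,\varepsilon,v)$.

Run the forecaster of Proposition 8 with $\mathcal Z=\mathcal X$. Predict $\hat y_t=\mathrm{clip}_1(p_t)$, and return $g_t=\mathrm{sign}(y_t-\hat y_t)$ to the forecaster. Then $g_t(\hat y_t-p_t)\ge0$, and so
$$|\hat y_t-y_t|-|f(x_t)-y_t|\le g_t(f(x_t)-\hat y_t)\le g_t(f(x_t)-p_t).$$
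This gives (1) and (2) with $C=C_0$.

*Classification.* Fix a class $j$. Let $\varepsilon$ be uniform, and given $\varepsilon$ draw independent labels with
$$\mathbb P(Y_t=y\mid\varepsilon)=\frac1K+\frac{\varepsilon_t}K\Big(\mathbf 1[y=j]-\frac1K\Big).$$
Unconditionally, $Y$ is uniform on $[K]^n$. Hence, writing $A_t(Y_t)$ for the probability that $A$ assigns to $Y_t$ in round $t$, the function
$$a^j_x(\varepsilon)=\sum_t\Big(K\,\mathbb E[A_t(Y_t)\mid\varepsilon]-1+\frac{\varepsilon_t}K\Big)$$
has mean zero. For $v\in[K]^n$, let $v^j=(\mathbf 1[v_t=j])_{t\le n}$. Direct substitution gives
$$\langle\varepsilon,v^j\rangle-a_x^j(\varepsilon)=K\,\mathbb E[\mathrm{Reg}_A(x,Y,v)\mid\varepsilon].$$
Thus $\psi_{a^j_x}(v^j)\le K\max_y\mathrm{Reg}_A(x,y,v)$.

Run one forecaster for each class, obtaining $p_t\in\mathbb R^K$. Predict the Euclidean projection of $p_t$ onto the probability simplex $\Sigma$. As in Cutkosky and Orabona (2018), consider the convex function
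$$F_t(p)=1-p(y_t)+\mathrm{dist}(p,\Sigma).$$
Our loss is at most $F_t(p_t)$, and $F_t$ equals the 0–1 loss at the vertices of $\Sigma$. Its subgradients have coordinates in $[-2,2]$. Let $-2g_t$ be a measurably chosen subgradient at $p_t$, and return $g_t(j)$ to forecaster $j$. The regret in round $t$ is then at most
$$2\sum_{j=1}^Kg_t(j)\big(\mathbf 1[f(x_t)=j]-p_t(j)\big).$$
Applying Proposition 8 to each function $\mathbf 1[f(\cdot)=j]$ gives (1) and (2) with $C=2C_0K^2$.

*Squared loss.* Let $\sigma=B-1$. For $u\in\{-B,B\}^n$, define $m=m(x,u)$ by $m_t=\mathrm{clip}_1(A_t(x,u_{1:(t-1)}))$. Let $\rho(x,v)$ be the maximum of $\mathrm{Reg}_A(x,y,v)$ over the finitely many sequences of the form $y=u$ or $y=m(x,u)+\sigma\varepsilon$. Then $\int\rho(x,f(x))\,\mu^n(dx)\le R_A(\mu,f)$.

Let $\pi_v$ be the product law on $\{-B,B\}^n$ with mean $v$, and let $U\sim\pi_v$. Since $\mathbb E\,\mathrm{Reg}_A(x,U,v)=\sum_t\mathbb E(A_t-v_t)^2$, we have
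$$\mathbb E\|m(x,U)-v\|^2\le\rho(x,v).\tag{10}$$
Define the probability mass function $q_x(u)=\prod_t\frac12(1+u_tm_t/B^2)$. Using the chain rule, and bounding each conditional KL divergence by the $\chi^2$ divergence, we get
$$\mathrm{KL}(\pi_v\|q_x)\le\sum_t\mathbb E\frac{(v_t-m_t)^2}{B^2-m_t^2}\le\frac{\rho(x,v)}{B^2-1}.\tag{11}$$

For fixed $(x,u)$, put $y=m+\sigma\varepsilon$ and
$$a_{(x,u)}(\varepsilon)=\langle\varepsilon,m\rangle+\frac1{2\sigma}\Big(n\sigma^2-\sum_t\big(A_t(x,y_{1:(t-1)})-y_t\big)^2\Big).$$
Each squared error has mean at least $\sigma^2$ over $\varepsilon$, so this is a certificate. Expanding $\|v-y\|^2$ shows that
$$\langle\varepsilon,v\rangle-a_{(x,u)}(\varepsilon)=\frac{\mathrm{Reg}_A(x,y,v)+\|v-m\|^2}{2\sigma}.$$
By (10), it follows that $\mathbb E\,\psi_{a_{(x,U)}}(v)\le\rho(x,v)/\sigma$.

Apply Proposition 8 on $\mathcal Z=\mathcal X\times\{-B,B\}$, regarding $f$ as a function of the first coordinate, and call the resulting function $c'_f$. For each $u\in\{-B,B\}^n$, run a copy of the forecaster with sample $(s,u)$ and inputs $z_t=(x_t,B)$. Let $\hat y^u_t=\mathrm{clip}_B(p_t^u)$, and return $g_t^u=(y_t-\hat y_t^u)/(2B)$ to this copy. As for the absolute loss,
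$$(\hat y_t^u-y_t)^2-(f(x_t)-y_t)^2\le4B\,g_t^u\,(f(x_t)-p_t^u).$$

Our prediction is the exponentially weighted average of the $\hat y_t^u$, with prior $q_s$ and learning rate $1/(8B^2)$. The squared loss on $[-B,B]$ is exp-concave at this rate. So by (3), our cumulative loss exceeds the $\pi_{f(s)}$-average of the copies' losses by at most $8B^2\,\mathrm{KL}(\pi_{f(s)}\|q_s)$. Hence (1) holds with
$$c_f(s,x)=\frac{8B^2}n\mathrm{KL}(\pi_{f(s)}\|q_s)+4B\,\mathbb E_{U\sim\pi_{f(s)}}\,c'_f\big((s,U),(x,B)\big).$$

Finally, let $\nu$ be the law on $\mathcal Z$ whose first coordinate has law $\mu$ and whose second coordinate has conditional mean $f$. The second coordinate equals $B$ with conditional probability at least $\sigma/(2B)$. Since $c'_f\ge0$, inequality (11) gives
$$n\int c_f\,d\mu^{n+1}\le\frac{8B^2}{B^2-1}R_A(\mu,f)+\frac{8B^2}\sigma\,n\int c'_f\,d\nu^{n+1}.$$
By Proposition 8, $n\int c'_f\,d\nu^{n+1}$ is at most $C_0R_A(\mu,f)/\sigma$ plus an arbitrarily small term. This proves (2). ∎

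Two devices in this construction have antecedents. Inserting the test point into the sample is the leave-one-out argument of Haussler, Littlestone, and Warmuth (1994). Building experts from all labelings of an unlabeled sample appears in Hopkins, Kane, Lovett, and Mahajan (2022).

**Proof of Corollaries 2–4.** For Corollary 2, the first inequality is immediate. For the second, apply Theorem 1 to a nearly optimal i.i.d. rule, and average the resulting predictions over $S\sim\mu^n$. Then let $\delta$ and the suboptimality tend to zero.

For Corollary 3, apply the ergodic theorem backward in time to a countable generating algebra. This shows that $M$ is almost surely equal to a fixed measurable function of $\{X_t\}_{t\le0}$. The learner computes $M$ and privately draws $S\sim M^n$. Given $M$, each $X_t$ has law $M$ and is independent of $S$. Thus $\mathbb E\,c_f(S,X_t)=\mathbb E\int c_f\,dM^{n+1}$, and (1) and (2) give the result.

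For Corollary 4, repeat the absolute-loss argument with the certificate
$$a_x(\varepsilon)=\sup_{f'\in\mathcal F}\langle\varepsilon,f'(x)\rangle-\mathbb E_{\varepsilon'}\sup_{f'\in\mathcal F}\langle\varepsilon',f'(x)\rangle.$$
For $f\in\mathcal F$, the value $\psi_{a_x}(f(x))$ is at most the subtracted expectation. For labels $\pm1$, predicting $+1$ with probability $(1+\hat y_t)/2$ has loss $|\hat y_t-y_t|/2$. The last claim then follows from the standard $O(\sqrt{dn})$ bound on the Rademacher complexity of a VC class. ∎

We now turn to the counterexamples.

**Proof of Theorem 5.** (a) Let $r=n/d$ and $\mathcal X=[d]\times[0,1]$. For $b\in\{0,1\}^{d\times r}$, set $f_b(j,u)=+1$ if $u\le\sum_{l\le r}b_{jl}2^{-l}$, and $f_b(j,u)=-1$ otherwise. Let $\mathcal F$ be the set of these functions.

When the inputs are known in advance, the minimax regret is $\frac12\mathbb E\max_b\langle\varepsilon,f_b(x)\rangle$ (Cesa-Bianchi and Lugosi, 2006, Chapter 8). If block $j$ contains $n_j$ inputs, its contribution is at most the expected maximum of an $n_j$-step simple random walk. By Lévy's inequality this is at most $\sqrt{n_j}$. The total is therefore at most $\sqrt{dn}$.

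For the lower bound, consider the $n$ points
$$x_{jl}=\Big(j,\ 2^{-l}+\sum_{l'<l}b_{jl'}2^{-l'}\Big).$$
They satisfy $f_b(x_{jl})=2b_{jl}-1$. Visit them cyclically in lexicographic order of $(j,l)$, starting at a uniform position, and let $Y_t=f_b(X_t)$. For each $b$, this process is stationary and ergodic.

Now draw $b$ uniformly, and condition on the starting position and on the indices $(j,l)$ of the $m$ sample points. At least $d-m-1=d/2$ blocks contain neither a sample point nor the starting point. In those blocks, each label is a fair coin given everything seen before it. The expected number of mistakes is at least $(d/2)(r/2)=n/4$, while $f_b$ makes none. Some fixed $b$ therefore gives expected regret at least $n/4$.

(b) Take $m=0$ in (a), and regard the uniform choice of $b$ as part of the process. This is a single stationary process. The same calculation applies, and the best member of $\mathcal F$ in hindsight makes no mistakes.

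(c) The example uses secret sharing (Shamir, 1979). Let $N=n^3$, and let $\mu$ be uniform on $[N]\times[n]$. Identify the binary $N\times n$ tables with the elements of the field of order $2^{Nn}$, and fix distinct nonzero field elements $\gamma_1,\dots,\gamma_N$. Let $\mathcal F$ consist of the functions
$$f_{b,\beta}(i,j)=(b_{ij},\ b+\beta\gamma_i),$$
where $b$ and $\beta$ range over the field, and the labels are encoded in $\mathbb N$. The labels of any two points in different rows determine $(b,\beta)$.

For i.i.d. inputs, use one expert for each pair of rounds $t<t'$. After round $t'$, the expert follows the unique member of $\mathcal F$ that agrees with these two examples, if there is one. At all other times it predicts a fixed label. With probability at least $1-1/(2n)$, all inputs lie in different rows.

On this event, fix $f\in\mathcal F$. If $f$ is correct fewer than two times, the regret is at most $1$. Otherwise, the expert indexed by the first two rounds in which $f$ is correct makes at most two more mistakes than $f$. Hedge over at most $n^2$ experts has regret at most $\sqrt{n\ln n}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence $V_n^{\rm iid}\le\sqrt{n\ln n}+3$.

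For stationary inputs, pick a uniform row and cycle through it from a uniform position. Let $Y_t=f_{b,\beta}(X_t)$, with $(b,\beta)$ uniform. For each $i$, the element $b+\beta\gamma_i$ is independent of $b$. The first component of each of the $n$ labels is therefore a fair coin given the past, so $V_n^{\rm stat}\ge n/2$.

(d) Rescale the common range to $[0,1]$. Let $\mu$ be uniform on $\mathcal X=\{0,1\}$, and put $\gamma=n^{-1/2}$ and $\alpha=2n^{-1/4}\le1$. The class has two members:
$$f_0(0)=0,\quad f_1(0)=\alpha,\qquad f_0(1)=\frac{1-\gamma}2,\quad f_1(1)=\frac{1+\gamma}2.$$

For the lower bound, let all inputs equal a single draw $X\sim\mu$, and let the responses be conditionally independent Bernoulli variables with mean $f_j(X)$. The expected regret against $f_j$ is $\sum_t\mathbb E(\hat Y_t-f_j(X))^2$. Given $X=1$, the two laws of the responses have KL divergence at most $4n\gamma^2/(1-\gamma^2)\le5$. Le Cam's two-point bound gives $V_n^{\rm stat}=\Omega(n\gamma^2)=\Omega(1)$.

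For i.i.d. inputs, let $r_0$ and $r_1$ be the current regrets against $f_0$ and $f_1$. Define
$$\eta=\frac1{8\alpha},\qquad\Phi=\frac1\eta\ln\frac{e^{\eta r_0}+e^{\eta r_1}}2,\qquad u=\frac{e^{\eta r_1}}{e^{\eta r_0}+e^{\eta r_1}},\qquad V=u(1-u).$$
In a round with input $x$, prediction $p$ and response $y$, let $\Delta=\ell(f_0(x),y)-\ell(f_1(x),y)$. We have $|\eta\Delta|\le1$, and $e^z\le1+z+z^2$ for $|z|\le1$. So $\Phi$ increases by at most
$$\ell(p,y)-\ell(f_0(x),y)+u\Delta+\eta V\Delta^2.\tag{12}$$

At $x=0$, predict $p=\alpha(u+V/4)$. Here $\Delta=2\alpha y-\alpha^2$ and $\Delta^2\le4\alpha^2y+\alpha^4$. After this substitution the terms involving $y$ cancel, and (12) is at most
$$\alpha^2V\Big(-1+\frac u2+\frac V{16}+\frac\alpha8\Big)\le-\frac{\alpha^2V}4=-\gamma V.$$

At $x=1$, predict $(1-u)f_0(1)+uf_1(1)$. Here $|\Delta|\le\gamma$, so by convexity (12) is at most $\eta\gamma^2V$. Also, $\ln V$ changes by at most $\eta\gamma$ in such a round. Consider a run of at most $1/(2\eta\gamma)=8n^{1/4}$ consecutive inputs equal to $1$. It raises $\Phi$ by at most $\gamma V'$, where $V'$ is the value of $V$ at the end of the run. The next input $0$ cancels this increase.

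Unless a longer run occurs, which has probability at most $n2^{-8n^{1/4}}$, we end with $\Phi\le\gamma$ for every response sequence. Since $r_j\le\Phi+8\alpha\ln2$, we conclude that
$$V_n^{\rm iid}\le8\alpha\ln2+\gamma+n^22^{-8n^{1/4}}=O(n^{-1/4}).\qquad∎$$

## 4. Open Problems

Several questions remain about the cost of dependent inputs. Our constants are large, and the best one is unknown even for binary classification. For $K$ classes it is unbounded in $K$ by Theorem 5(c) and is $O(K^2)$ by Theorem 1, which leaves a wide gap. Our rule is also computationally expensive, and we do not know whether it has an oracle-efficient version.

The benchmark $R_A$ allows the responses to depend on the entire input sequence. It would be useful to know whether Theorem 1 remains true if the reference rule is only required to handle responses that do not depend on future inputs.

Finally, Theorem 5 shows that neither a metric loss nor a strongly convex loss is enough to make independence superfluous. This suggests the following question.

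**Open Problem 1.** *For which losses is there a constant $C$ such that $V_n^{\rm stat}(\mathcal F,\mu)\le C\,V_n^{\rm iid}(\mathcal F,\mu)$ for all $\mathcal F$, $\mu$ and $n$? In particular, is there one for the logarithmic loss with binary responses?*
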